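# On Complete Inference Systems for Conditional Independence That Are Sound for Saturated Statements: Uniqueness and an Exponential Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Niepert, Van Gucht, and Gyssens gave a finite inference system $\mathcal A$ that is complete for probabilistic conditional independence (CI) implication and sound for saturated statements. We determine the cost of removing any of its invalid inferences while keeping these two properties. Rules are Horn rules whose placeholders range over disjoint, possibly empty, sets of variables. It is shown that (1) every finite system with the two properties is equivalent to $\mathcal A$, (2) every system with the two properties that is not equivalent to $\mathcal A$ needs rules with at least $3^{n/3}/39$ antecedents on $n\ge 11$ variables, and (3) $14\cdot 3^{n/3}$ antecedents suffice for one such system, which is also sound for marginal statements. For permutation-invariant rules with side conditions and boundedly many antecedents, agreement with $\mathcal A$ still holds after an instance is padded with boundedly many independent variables.

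## 1 Introduction

The implication problem for CI statements, relative to discrete probability measures, has no finite axiomatization by Horn rules (Studený [13]) and is undecidable (Li [6]; Kühne and Yashfe [5]). A finite system must therefore give up soundness or completeness. Niepert, Van Gucht, and Gyssens [9] kept completeness. Their system $\mathcal A$ has six rules, each with at most three antecedents. It derives every valid implication, and it is sound for saturated and for stable statements. Whatever it fails to derive is false, which is the basis of their lattice-exclusion criterion.

System $\mathcal A$ also derives very simple invalid implications, such as $I(a,b|\emptyset)\to I(a,b|d)$. An incomplete sound system can always be improved by adding one valid rule. One might expect that $\mathcal A$ can likewise be improved, by replacing its unsound rules with finitely many more cautious ones.

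We prove that this is impossible. Among systems of Horn rules that are complete and are sound for saturated statements, $\mathcal A$ is, up to equivalence, the only finite one. Moreover, avoiding even one inference of $\mathcal A$ raises the number of antecedents needed on $n$ variables from three to $\Omega(3^{n/3})$. This bound is tight up to a constant factor. It is attained by a complete system that is sound for both saturated and marginal statements. Each of those two fragments, taken separately, has a finite axiomatization (Geiger and Pearl [2]; Geiger, Paz, and Pearl [1]).

The closest earlier lower bounds are those of Studený [13] and, for embedded multivalued dependencies, Sagiv and Walecka [12]. They use cyclic implications with linearly many antecedents, and we follow their strategy of exhibiting a valid implication that cannot be broken into small steps. Their arguments require every step to be sound. Neither these arguments nor undecidability restricts a system that, like $\mathcal A$, may make unsound steps. Our argument shows that a single inference of $\mathcal A$ which a system declines to make gives enough control over all its other steps.

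## 2 CI Statements and Inference Systems

We first fix the notion of inference to which the results apply. The letter $S$ denotes a finite set of variables, juxtaposition denotes union, and $[A,B]=\{U\mid A\subseteq U\subseteq B\}$.

A *CI statement* over $S$ is an expression $I(A,B|C)$ with $A,B,C\subseteq S$ pairwise disjoint. It is *saturated* if $ABC=S$, *marginal* if $C=\emptyset$, *trivial* if $A$ or $B$ is empty, and *elementary* if $|A|=|B|=1$. We write $\mathcal C\models c$ if every probability measure with finite domains that satisfies $\mathcal C$ also satisfies $c$.

**Definition 2.1.** A *step* over $S$ has the form $c_1\wedge\dots\wedge c_k\to c$, where $k\ge0$ and all statements are over $S$. A *calculus* on $S$ is a set of steps. A set of statements is *closed* if it contains the conclusion of every step whose antecedents it contains. A calculus is

- *complete* if $c$ is derivable from $\mathcal C$ whenever $\mathcal C\models c$;
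- *sound for saturated statements* if $\mathcal C\models c$ whenever $c$ is derivable from $\mathcal C$ and all members of $\mathcal C\cup\{c\}$ are saturated;
- *admissible* if it has both properties.

Soundness for marginal statements is defined analogously. Intermediate statements in a derivation are unrestricted.

For a map $\varphi:S\to H$ and a statement $c=I(A,B|C)$ over $H$, put $\varphi^{-1}c=I(\varphi^{-1}A,\varphi^{-1}B\,|\,\varphi^{-1}C)$.

**Definition 2.2.** A *rule* is a step over a finite set $H$ of placeholders. Its *instances* over $S$ are obtained by applying $\varphi^{-1}$ to all its statements, for any map $\varphi:S\to H$. An *inference system* $\mathcal R$ is a finite or infinite set of rules. Its instances form a calculus on each $S$, with derivability denoted by $\vdash_{\mathcal R}$. The system is *admissible* if all these calculi are. Two systems are *equivalent* if they have the same derivability relation on every $S$.

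Thus placeholders are replaced by disjoint, possibly empty, sets. A rule in the usual notation has one further placeholder, occurring in none of its statements, which receives the unused variables. Rules with overlapping sets or Boolean operations are covered by taking one placeholder for each region of the Venn diagram. Rules that introduce existentially quantified variables, as in [3], are outside this definition.

**Definition 2.3.** The *width* $w_{\mathcal R}(n)$ is the least $k$ such that, whenever $\mathcal C\vdash_{\mathcal R}c$ over $n$ variables, there is a derivation in which every step has at most $k$ antecedents.

**Example 2.4.** System $\mathcal A$ consists of the semi-graphoid rules of triviality, symmetry, decomposition, and contraction, together with

$$I(A,B|C)\to I(A,B|CD)\qquad\text{(strong union)},$$

$$I(A,B|C)\wedge I(D,E|AC)\wedge I(D,E|BC)\to I(D,E|C)\qquad\text{(strong contraction)}.$$

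It is admissible [9, Theorems 7.2 and 8.3], and $w_{\mathcal A}(n)\le3$.

## 3 Lattice-Theoretic Tools

This section recalls the results we need from [9] and derives some consequences for arbitrary admissible calculi.

### 3.1 Semi-Lattices and Densities

It is convenient to take complements of the members of the semi-lattice $\mathcal L(A,B|C)$ of [9]. This gives

$$\mathcal V(A,B|C)=\{T\subseteq S\mid T\cap A\ne\emptyset,\ T\cap B\neq\emptyset,\ T\cap C=\emptyset\}.$$

Put $\mathcal V(\mathcal C)=\bigcup_{c\in\mathcal C}\mathcal V(c)$.

For a probability measure $P$, let $\mu_P(T)=\Delta M_P(S-T)$, where $\Delta M_P$ is the density, or Möbius inverse, of the multi-information function of $P$. Extend $\mu_P$ to families of sets by summation. Its values may be negative. On sets with at least two elements it is Yeung's $I$-measure [15].

**Proposition 3.1** ([9, Theorem 3.8, Proposition 4.5, Lemma 7.1]; part (2) also uses [14]).

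1. *$\mathcal C\vdash_{\mathcal A}c$ if and only if $\mathcal V(c)\subseteq\mathcal V(\mathcal C)$.*
2. *$P$ satisfies $c$ if and only if $\mu_P(\mathcal V(c))=0$.*
3. *If $P$ satisfies a saturated statement $c$, then $\mu_P(T)=0$ for every $T\in\mathcal V(c)$.*

The next lemma is the zero-density argument of [9, Theorem 5.3], applied to a subset of the variables.

**Lemma 3.2.** *Let $V,K\subseteq S$ be disjoint, let $a,b\in V$ be distinct, and let $C\subseteq V-ab$. Suppose $P$ satisfies $I(a,b|KD)$ for every $D\in[C,V-ab]$. Then, for every $U\in[ab,V-C]$,*

$$\mu_P(\{T\mid T\cap VK=U\})=0.$$

*Proof.* Denote the left-hand side by $\nu(U)$. Proposition 3.1(2), applied to $I(a,b|KD)$ with $D=V-U$, gives $\sum_{U'\in[ab,U]}\nu(U')=0$. The claim follows by induction on $|U|$. □

### 3.2 Closed Sets of Admissible Calculi

For $T\subseteq S$, let $P_T$ be the measure under which all variables in $T$ equal one fair coin and all other variables are constant. The set of statements satisfied by $P_T$ is

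$$\mathcal K_T=\{c\mid T\notin\mathcal V(c)\}.$$

**Lemma 3.3.** *In an admissible calculus, every $\mathcal K_T$ is closed. Consequently, if $c$ is derivable from $\mathcal C$, then $\mathcal V(c)\subseteq\mathcal V(\mathcal C)$ and $\mathcal C\vdash_{\mathcal A}c$.*

*Proof.* If $|T|\le1$, then $\mathcal K_T$ contains every statement. Assume $|T|\ge2$. For each $U\subseteq S$ with $|U|\ge2$, choose $u\in U$, taking $u\notin T$ if $T\subsetneq U$. Define the saturated statement

$$s_U=I(u,U-u\,|\,S-U).$$

Then $U\in\mathcal V(s_U)$, and $T\in\mathcal V(s_U)$ only if $U=T$. Let $\mathcal D=\{s_U\mid U\ne T\}$.

Suppose $P$ satisfies $\mathcal D$. By Proposition 3.1(3), $\mu_P(U)=0$ for all $U\ne T$ with $|U|\ge2$. By Proposition 3.1(2), $P$ satisfies all of $\mathcal K_T$, and it satisfies a statement outside $\mathcal K_T$ exactly when $\mu_P(T)=0$. Hence $\mathcal D$ implies every member of $\mathcal K_T$, and $\mathcal D\cup\{c\}\models s_T$ for each $c\notin\mathcal K_T$.

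If a step led out of $\mathcal K_T$, completeness would therefore make $s_T$ derivable from $\mathcal D$. But $P_T$ satisfies $\mathcal D$ and violates $s_T$, contrary to soundness for saturated statements.

For the last assertion, $T\notin\mathcal V(\mathcal C)$ gives $\mathcal C\subseteq\mathcal K_T$, and so $c\in\mathcal K_T$. Now apply Proposition 3.1(1). □

An admissible calculus can thus differ from $\mathcal A$ only by deriving less. The next lemma, a form of [9, Theorem 9.2], locates any such difference.

**Lemma 3.4.** *Let $\mathcal N$ be closed under $\models$ but not under $\vdash_{\mathcal A}$. Then there are distinct variables $a,b,d$ and a set $K\subseteq S-abd$ such that $I(a,b|K)\in\mathcal N$ and $I(a,b|Kd)\notin\mathcal N$.*

*Proof.* Suppose not. Let $P$ satisfy $\mathcal N$, and let $T\in\mathcal V(A,B|C)$ with $I(A,B|C)\in\mathcal N$. Choose $a\in A\cap T$ and $b\in B\cap T$. By decomposition and symmetry, $I(a,b|C)\in\mathcal N$. By our supposition, $I(a,b|D)\in\mathcal N$ for all $D\in[C,S-ab]$. Lemma 3.2, with $V=S$ and $K=\emptyset$, gives $\mu_P(T)=0$.

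Thus $\mu_P$ vanishes on every member of $\mathcal V(\mathcal N)$. By Proposition 3.1(1) and (2), $\mathcal N\vdash_{\mathcal A}c$ implies $\mathcal N\models c$, a contradiction. □

## 4 An Implication with Exponentially Many Antecedents

We now construct a valid implication and give a condition under which every derivation of it contains a large step. Throughout this section, $m\geq1$ and $S$ is partitioned into sets $W$, $K$, and $R$, where $|W|=3m+6$. The sets $K$ and $R$ may be empty.

### 4.1 Construction and Validity

Partition $W$ into three pairs

$$G=g_1g_2,\qquad X=x_1x_2,\qquad Y=y_1y_2$$

and a set $Z$ of size $3m$. On $Z$, place the graph consisting of $m$ disjoint triangles, which is the extremal graph of Moon and Moser [8]. Let $\mathcal J$ be its family of maximal independent sets. Each has one vertex from every triangle, so $|\mathcal J|=3^m$.

Following [10], we describe statements by propositional clauses. A *clause* $E\Rightarrow C$ consists of a pair $E$ and a set $C$ disjoint from it. A set $T$ *obeys* the clause if $E\not\subseteq T$ or $T\cap C\ne\emptyset$. Figure 1 assigns clauses to four *blocks* of variables.

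| Block | Clauses | Consequence for a set $T$ obeying them |
|---|---|---|
| $V_1=GX$ | $G\Rightarrow x_j$; $X\Rightarrow g_j$ | $G\subseteq T$ iff $X\subseteq T$ |
| $V_2=XZ$ | $E\Rightarrow x_j$; $X\Rightarrow Z-J$ | $X\subseteq T$ iff $T$ contains an edge |
| $V_3=YZ$ | $E\Rightarrow y_j$; $Y\Rightarrow Z-J$ | $T$ contains an edge iff $Y\subseteq T$ |
| $V_4=GY$ | $Y\Rightarrow g_j$; $G\Rightarrow y_1$ | $Y\subseteq T$ iff $Gy_2\subseteq T$ |

Figure 1: The four blocks. Here $j$ ranges over $\{1,2\}$, $E$ over the edges, and $J$ over $\mathcal J$.

The middle two consequences hold because a set meets every $Z-J$ exactly when it contains an edge.

**Definition 4.1.** The set $\mathcal C_m$ consists of the statements $I(a,b|KD)$ for which some block $V_i$ has a clause $ab\Rightarrow C$ with $C\subseteq D\subseteq V_i-ab$. The *target* is

$$c^*=I(g_1,g_2|Ky_2).$$

**Lemma 4.2.** $\mathcal C_m\models c^*$.

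*Proof.* Let $P$ satisfy $\mathcal C_m$. Let $\mathcal E_0,\dots,\mathcal E_4$ be the families of subsets of $S-K$ that contain, respectively, $G$, $X$, some edge, $Y$, and $Gy_2$.

Fix $i\in\{1,2,3,4\}$, and group the sets $T\subseteq S-K$ according to their trace $U=T\cap V_i$. Membership in $\mathcal E_{i-1}$ and in $\mathcal E_i$ depends only on this trace. If $U$ disobeys a clause of block $V_i$, its group has $\mu_P$-value zero by Lemma 3.2. Otherwise, by Figure 1, the group lies in both families or in neither. Hence $\mu_P(\mathcal E_{i-1})=\mu_P(\mathcal E_i)$.

Since $\mathcal E_4\subseteq\mathcal E_0$ and $\mathcal V(c^*)=\mathcal E_0-\mathcal E_4$, we obtain $\mu_P(\mathcal V(c^*))=0$. □

### 4.2 Derivations of the Target

System $\mathcal A$ reaches the target in small steps by using strong union to move variables between blocks. The following closed sets prevent this.

**Definition 4.3.** Let $p,q,w\in W$ be distinct. A *guard* for $(p,q,w)$ is a closed set $\mathcal N$ such that, for all distinct $a,b\in W$ and all $D\subseteq W-ab$:

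1. if $ab\not\subseteq pqw$, then $I(a,b|KD)\in\mathcal N$;
2. if $ab=pq$, then $I(a,b|KD)\in\mathcal N$ exactly when $w\notin D$.

**Proposition 4.4.** *Suppose an admissible calculus on $S$ has a guard for every triple of distinct elements of $W$. Then $c^*$ is derivable from $\mathcal C_m$, and every such derivation contains a step with at least $3^m$ antecedents.*

*Proof.* Derivability follows from Lemma 4.2 and completeness. Let $\mathcal D$ be the set of statements derivable from $\mathcal C_m$. We use two facts about it.

(a) By Lemma 3.3, $\mathcal V(\mathcal D)=\mathcal V(\mathcal C_m)$. In particular, a set that meets $K$, or obeys all clauses, is not in $\mathcal V(\mathcal D)$.

(b) Let $D\subseteq W$. If $I(x_1,x_2|KD)\in\mathcal D$, then $y_2\notin D$. If $I(g_1,g_2|KD)\in\mathcal D$, then $D\cap Z=\emptyset$.

To prove (b), note that $X$ is the only left-hand side of a clause contained in $Xy_2$. It occurs only in the blocks $V_1$ and $V_2$, which omit $y_2$. A guard for $(x_1,x_2,y_2)$ therefore contains $\mathcal C_m$, and hence $\mathcal D$. Similarly, for $z\in Z$, the only left-hand side contained in $Gz$ is $G$, and the blocks $V_1$ and $V_4$ omit $z$. So a guard for $(g_1,g_2,z)$ contains $\mathcal D$. Condition (2) for these guards gives (b).

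For $J\in\mathcal J$, put

$$T_J=R\cup G\cup X\cup\{y_1\}\cup J,\qquad c_J=I(x_1,x_2\,|\,K\cup(Z-J)).$$

We claim that *if $c\in\mathcal D$ and $T_J\in\mathcal V(c)$, then $c$ is $c^*$ or $c_J$, up to symmetry.*

Write $c=I(A,B|C)$. For all $a\in A$ and $b\in B$, the set $ab$ belongs to $\mathcal V(c)$. By (a), it disobeys a clause, so it is $G$, $X$, $Y$, or an edge. The set $T_J$ meets both $A$ and $B$, and contains neither $Y$ nor an edge. Thus one of these pairs $ab$ is $G$ or $X$. Each of $G$ and $X$ is disjoint from all other left-hand sides, so $AB=G$ or $AB=X$.

If some $k\in K$ were missing from $C$, then $ABk\in\mathcal V(c)$, contrary to (a). Since also $C\cap T_J=\emptyset$, we have $C=KD$ with $D\subseteq(Z-J)\cup\{y_2\}$. There are two cases.

- $AB=G$. By (b), $D\subseteq\{y_2\}$. If $D$ were empty, then $W\in\mathcal V(c)$, although $W$ obeys all clauses. So $c$ is $c^*$, up to symmetry.
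- $AB=X$. By (b), $D\subseteq Z-J$. Suppose some $z\in Z-J$ is missing from $D$. Then $GXYJz\in\mathcal V(c)$. But $Jz$ contains an edge, so $GXYJz$ obeys all clauses, contrary to (a). So $c$ is $c_J$, up to symmetry.

This proves the claim.

In a derivation of $c^*$, consider the first statement that equals $c^*$ up to symmetry. It is not in $\mathcal C_m$, whose statements on the pair $G$ all condition on $x_1$, $x_2$, or $y_1$. It is therefore the conclusion of a step.

For each $J\in\mathcal J$, the closed set $\mathcal K_{T_J}$ omits this conclusion. Hence some antecedent $c$ of the step has $T_J\in\mathcal V(c)$. By the claim and the choice of the step, this antecedent is $c_J$, up to symmetry. Different sets $J$ give different antecedents, so there are at least $3^m$. □

## 5 Saturated CI Statements - Uniqueness of $\mathcal A$

We can now prove the main result. Any disagreement with $\mathcal A$, on any number of variables, supplies all the guards.

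**Theorem 5.1.** *Let $\mathcal R$ be an inference system that is complete and is sound for saturated statements. Then either $\mathcal R$ is equivalent to $\mathcal A$, or*

$$w_{\mathcal R}(n)\ \ge\ 3^{\lfloor (n-8)/3\rfloor}\ \ge\ \frac{3^{n/3}}{39}\qquad\text{for every }n\ge11.$$

*Proof.* Suppose $\mathcal R$ is not equivalent to $\mathcal A$. By Lemma 3.3, over some set $S_0$ there are $\mathcal C$ and $c$ with $\mathcal C\vdash_{\mathcal A}c$ and $\mathcal C\nvdash_{\mathcal R}c$. Let $\mathcal N_0$ be the $\mathcal R$-closure of $\mathcal C$. It is closed under $\models$ by completeness, but it is not closed under $\vdash_{\mathcal A}$. Lemma 3.4 gives

$$I(a_0,b_0|K_0)\in\mathcal N_0,\qquad I(a_0,b_0|K_0d)\notin\mathcal N_0.$$

Let $|S|=n$ and $m=\lfloor(n-8)/3\rfloor$. Partition $S$ as in Section 4, with $K=\{k\}$. Then $|R|=n-3m-7\ge1$, and we fix $r\in R$.

Given distinct $p,q,w\in W$, define $\psi:S_0\to S$ by sending $a_0,b_0,d$ to $p,q,w$, respectively, all of $K_0$ to $k$, and all remaining variables to $r$. Put

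$$\mathcal N=\{s\text{ over }S\mid\psi^{-1}s\in\mathcal N_0\}.$$

Since $\psi^{-1}\varphi^{-1}=(\varphi\circ\psi)^{-1}$, applying $\psi^{-1}$ to an instance of a rule gives another instance of that rule. Hence $\mathcal N$ is closed.

Consider $s=I(a,b|KD)$ with $abD\subseteq W$. If $ab\not\subseteq pqw$, then $a$ or $b$ has empty preimage. In that case $\psi^{-1}s$ is trivial and belongs to $\mathcal N_0$. If $ab=pq$, then, up to symmetry, $\psi^{-1}s$ is $I(a_0,b_0|K_0)$ when $w\notin D$ and $I(a_0,b_0|K_0d)$ when $w\in D$. Thus $\mathcal N$ is a guard for $(p,q,w)$.

Proposition 4.4 gives $w_{\mathcal R}(n)\ge3^m$. Finally, $m\ge(n-10)/3$ and $3^{10/3}<39$. □

**Corollary 5.2.** *Every finite inference system that is complete and is sound for saturated statements is equivalent to $\mathcal A$.*

*Proof.* A finite system has bounded width. □

**Corollary 5.3.** *A complete inference system that is sound for saturated statements and for marginal statements has width at least $3^{n/3}/39$ for $n\geq 11$.*

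*Proof.* By strong union and contraction, $\mathcal A$ derives $I(a,bd|\emptyset)$ from $I(a,b|\emptyset)$ and $I(a,d|\emptyset)$. This implication fails when $b$ and $d$ are independent fair bits and $a$ is their sum modulo two. The system is therefore not equivalent to $\mathcal A$. □

In particular, Corollary 5.3 applies to every sound and complete system, and so contains the non-existence of a finite one.

## 6 Rules with Side Conditions

The proof of Theorem 5.1 substitutes empty sets for placeholders. We next consider rules with arbitrary side conditions, such as non-emptiness or cardinality constraints, provided they do not depend on the names of variables. Such rules generate a calculus that is invariant under permutations of $S$.

**Theorem 6.1.** *Let $m\ge1$, and consider an admissible, permutation-invariant calculus on $S$ whose steps have fewer than $3^m$ antecedents. Let $S_0\subseteq S$ with $|S-S_0|\ge3m+3$, and put*

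$$\mathcal I=\{I(v,S-v|\emptyset)\mid v\in S-S_0\}.$$

*For all $\mathcal C$ and $c$ over $S_0$, the calculus derives $c$ from $\mathcal C\cup\mathcal I$ if and only if $\mathcal C\vdash_{\mathcal A}c$.*

*Proof.* If $\mathcal C\nvdash_{\mathcal A}c$, there is a set $T\subseteq S_0$ in $\mathcal V(c)-\mathcal V(\mathcal C)$. The set $\mathcal K_T$, taken over $S$, is closed by Lemma 3.3. It contains $\mathcal C\cup\mathcal I$ and omits $c$, so $c$ is not derivable.

Conversely, suppose $\mathcal C\vdash_{\mathcal A}c$ but the closure $\mathcal N$ of $\mathcal C\cup\mathcal I$ omits $c$. Under $\mathcal I$, the variables outside $S_0$ are mutually independent and jointly independent of $S_0$. By completeness,

$$I(A,B|C)\in\mathcal N\iff I(A\cap S_0,B\cap S_0\,|\,C\cap S_0)\in\mathcal N.\tag{1}$$

Apply Lemma 3.4 to the members of $\mathcal N$ over $S_0$. This yields statements $I(a_0,b_0|K)\in\mathcal N$ and $I(a_0,b_0|Kd)\notin\mathcal N$ over $S_0$.

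Let $W$ consist of $a_0,b_0,d$ and $3m+3$ variables outside $S_0$, and let $R=S-WK$. By (1), $\mathcal N$ is a guard for $(a_0,b_0,d)$. Its images under permutations of $W$ are guards for all other triples. Proposition 4.4 now requires a step with at least $3^m$ antecedents, a contradiction. □

Thus any advantage over $\mathcal A$ obtained with side conditions and $k\ge2$ antecedents disappears once the instance includes $O(\log k)$ further variables that are declared independent of everything else.

## 7 Marginal CI Statements - Tightness of the Bound

We now construct a system that matches Theorem 5.1 and Corollary 5.3. It supplements the measures $P_T$ with the parity measures used by Geiger, Paz, and Pearl [1]. The two families correspond to ascending and descending independence in the sense of Matúš [7].

The *parity measure* on $T$ is uniform on the binary assignments to $T$ with even sum, and is constant outside $T$. It violates $I(A,B|C)$ exactly when $T$ belongs to

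$$\mathcal U(A,B|C)=\{T\subseteq ABC\mid T\cap A\ne\emptyset,\ T\cap B\ne\emptyset\}.$$

As before, put $\mathcal U(\mathcal C)=\bigcup_{c\in\mathcal C}\mathcal U(c)$.

**Definition 7.1.** System $\mathcal B$ consists of all rules whose set of antecedents $\mathcal C$ and conclusion $c$ satisfy

$$\mathcal V(c)\subseteq\mathcal V(\mathcal C)\quad\text{and}\quad\mathcal U(c)\subseteq\mathcal U(\mathcal C).\tag{2}$$

We have $T\in\mathcal V(\varphi^{-1}c)$ exactly when $\varphi(T)\in\mathcal V(c)$, and likewise for $\mathcal U$. So instances of these rules also satisfy (2). It follows that $\mathcal C\vdash_{\mathcal B}c$ if and only if (2) holds.

To bound the width we need a covering lemma. Its proof counts objects through a random process that can find each of them, a device familiar from Karger [4] and from Paturi, Pudlák, and Zane [11].

**Lemma 7.2.** *Let $|S|=n$. Every cover of $2^S$ by intervals $[E,F]$ with $|E|\le2$ has a subcover with at most $14\cdot3^{n/3}$ members.*

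*Proof.* Let $\mathcal F$ be an inclusion-minimal subcover. For each $D\in\mathcal F$, choose a set $T_D$ that lies in $D$ and in no other member of $\mathcal F$.

Consider the following process. It maintains a set $\Lambda$, initially $S$, whose elements have positive integer weights $\omega(v)$, initially $1$. In each round, select by a fixed rule an interval $[E,F]\in\mathcal F$ containing $\Lambda$.

- If $E=\emptyset$, stop.
- If $E=\{u\}$, delete $u$ from $\Lambda$.
- If $E=\{u,v\}$, keep $u$ with probability $\omega(u)/(\omega(u)+\omega(v))$, and otherwise keep $v$. Give the element kept the weight $\omega(u)+\omega(v)$, and delete the other.

The total weight never exceeds $n$. For each $i$, at most one round starts with $|\Lambda|=i$. Let $\Psi_i$ be the product of the weights at the start of that round, or $0$ if there is no such round.

Fix $D\in\mathcal F$. Define $\Phi=\prod_{t\in T_D}\omega(t)$ while $T_D\subseteq\Lambda$, and $\Phi=0$ afterwards. Suppose $T_D\subseteq\Lambda$ and the selected interval $[E,F]$ is not $D$. Then $T_D\subseteq F$ but $T_D\notin[E,F]$, so $E\not\subseteq T_D$. In particular, the process does not stop. If $E\cap T_D=\emptyset$, then $\Phi$ is unchanged. Otherwise $E=\{t,u\}$ with $t\in T_D$ and $u\notin T_D$. In that case $\Phi$ is multiplied by $(\omega(t)+\omega(u))/\omega(t)$ with the reciprocal probability, and otherwise becomes zero.

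Hence $\Phi$, frozen when $D$ is first selected or the process stops, is a martingale with initial value $1$ and boundedly many rounds. Its final value is zero unless $D$ is selected, and is then at most the product of all current weights. Therefore

$$1\le\sum_{i=0}^n\mathbb E\big[\Psi_i\cdot\mathbf 1\{D\text{ is selected when }|\Lambda|=i\}\big].$$

Summing over $D$ gives $|\mathcal F|\le\sum_i\mathbb E[\Psi_i]$.

For $\lambda\in[4/3,3/2]$, every positive integer $j$ satisfies $j\le3\lambda^{j-3}$. Indeed, equality holds at $j=3$, and $(j+1)/j$ is at least $3/2$ for $j\le2$ and at most $4/3$ for $j\ge3$. Thus

$$\Psi_i\le3^i\lambda^{n-3i}=3^{n/3}(3/\lambda^3)^{\,i-n/3}.$$

Take $\lambda=3/2$ for $i\ge n/3$ and $\lambda=4/3$ for $i<n/3$. This gives

$$|\mathcal F|\le3^{n/3}\Big(\sum_{j\ge0}(8/9)^j+\sum_{j\ge0}(64/81)^j\Big)<14\cdot3^{n/3}.\qquad\square$$

**Theorem 7.3.** *System $\mathcal B$ is complete, and it is sound for saturated statements and for marginal statements. It derives strictly less than $\mathcal A$, and $w_{\mathcal B}(n)\le14\cdot3^{n/3}$.*

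*Proof.* A valid implication holds for all measures $P_T$ and all parity measures, so it satisfies (2). This proves completeness. By Proposition 3.1(1), $\mathcal B$ derives nothing that $\mathcal A$ does not, so it is sound for saturated statements.

For marginal statements we use the argument of [1]. Let $\mathcal C$ and $c=I(A,B|\emptyset)$ be marginal, and suppose $P$ satisfies $\mathcal C$ but not $c$. Choose a minimal $T\subseteq AB$ such that $T\cap A$ and $T\cap B$ are dependent under $P$. Then $T\in\mathcal U(c)$.

Suppose $T\in\mathcal U(A',B'|\emptyset)$ for a member of $\mathcal C$. Then $T$ splits into the independent proper subsets $T\cap A'$ and $T\cap B'$. By minimality, within each of these the part in $A$ is independent of the part in $B$. The four parts are then mutually independent, contradicting the choice of $T$. Hence $T\notin\mathcal U(\mathcal C)$ and $\mathcal C\nvdash_{\mathcal B}c$. So $\mathcal B$ is sound for marginal statements. As $\mathcal A$ is not, $\mathcal B$ derives strictly less.

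It remains to bound the width. Suppose $\mathcal C\vdash_{\mathcal B}c$, and first let $c=I(a,b|C)$ be elementary. Then

$$\mathcal V(c)=[ab,S-C],\qquad\mathcal U(c)=[ab,abC].$$

Deleting $a$ and $b$ identifies each of these intervals with the power set of at most $n-2$ elements. For a member $I(A',B'|C')$ of $\mathcal C$,

$$\mathcal V(A',B'|C')=\bigcup_{a'\in A',\,b'\in B'}[a'b',S-C'],$$

$$\mathcal U(A',B'|C')=\bigcup_{a'\in A',\,b'\in B'}[a'b',A'B'C'].$$

By (2), intersecting these intervals with $\mathcal V(c)$ and $\mathcal U(c)$, respectively, gives two covers to which Lemma 7.2 applies. For each interval in the two subcovers, keep one member of $\mathcal C$ that produced it. The statements kept still satisfy (2), so they yield $c$ in one step. Their number is at most

$$28\cdot3^{(n-2)/3}<14\cdot3^{n/3}.$$

A trivial statement needs no antecedents. Any other statement $c$ follows by symmetry and contraction from the elementary statements that it implies. Each of these is derivable from $\mathcal C$ by completeness, and hence in one step of the size above. Symmetry and contraction belong to $\mathcal B$ and have at most two antecedents. □

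**Remark 7.4.** Since $\mathcal B$ derives less than $\mathcal A$, it also inherits soundness for stable statements [9, Theorem 9.2]. It therefore has all three properties established for $\mathcal A$ in [9].

## 8 Conclusion and Future Work

For Horn rules over disjoint, possibly empty, sets, finiteness, completeness, and soundness for saturated statements determine $\mathcal A$ up to equivalence. The lattice-exclusion criterion is therefore the only falsification criterion that such a system can provide. If finiteness is dropped, the least width of a system that improves on $\mathcal A$ is $\Theta(3^{n/3})$, and soundness for marginal statements can be had at that width.

The lower bound uses soundness for saturated statements only to show that the sets $\mathcal K_T$ are closed. We do not know whether a similar gap holds relative to strictly positive measures, where the measures $P_T$ are unavailable.

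## References

[1] D. Geiger, A. Paz, and J. Pearl. Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation*, 91, 1991.

[2] D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, 21, 1993.

[3] M. Hannula and J. Kontinen. A finite axiomatization of conditional independence and inclusion dependencies. arXiv:1309.4927.

[4] D. R. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. *SODA*, 1993.

[5] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv preprint, 2022.

[6] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69, 2023.

[7] F. Matúš. Ascending and descending conditional independence relations. *Transactions of the 11th Prague Conference*, 1992.

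[8] J. W. Moon and L. Moser. On cliques in graphs. *Israel Journal of Mathematics*, 3, 1965.

[9] M. Niepert, D. Van Gucht, and M. Gyssens. On the conditional independence implication problem: A lattice-theoretic approach. *UAI*, 2008. arXiv:1408.2030.

[10] M. Niepert, D. Van Gucht, and M. Gyssens. Logical and algorithmic properties of stable conditional independence. *International Journal of Approximate Reasoning*, 51, 2010.

[11] R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *FOCS*, 1997.

[12] Y. Sagiv and S. F. Walecka. Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies. *Journal of the ACM*, 29, 1982.

[13] M. Studený. Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference*, 1992.

[14] M. Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.

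[15] R. W. Yeung. A new outlook on Shannon's information measures. *IEEE Transactions on Information Theory*, 37, 1991.
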